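# Minimax Estimation and Efficient Inference for Generalized Latent Variable Models with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized latent variable models relate $q$ responses to $p$ covariates and to a few latent variables, whose dependence on the covariates is left unspecified. For $p$ larger than the sample size $n$, Ouyang, Cui, Chen, Tan and Xu (2026a) proved error bounds and asymptotic normality for $s$-sparse covariate effects. Their initial estimator is justified when almost all responses are free of such effects, and their inference theorem then needs $s=o(n^{1/5})$ and $q\gg\sqrt n$. We show that the latent variables have no first-order cost under much weaker conditions. Let $L=\log(npq)$ and suppose that $q\ge sn^{c}$ for an arbitrarily small fixed $c>0$. An alternating algorithm started at zero estimates all effect vectors at the rate $\sqrt{sL/n}$, which is minimax when $p\ge n\vee q$. If $sL=o(\sqrt n\wedge q)$, a debiased estimator is asymptotically normal, with variance at most the inverse Fisher information of the model with observed latent variables. Every response may carry covariate effects. A single covariate may affect any fixed fraction of the responses below the identification threshold, which is one half for generic loadings.

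*Keywords:* Nonlinear Factor Models; Latent Confounders; Global Convergence; Incidental Parameters; Minimax Rate

## 1 Introduction

Sparse regression with fully observed covariates has two well-known benchmarks. The coefficients can be estimated at the rate $\sqrt{s\log p/n}$, and debiased estimators are asymptotically normal when $s\log p=o(\sqrt n)$ (van de Geer et al., 2014; Javanmard and Montanari, 2014; Ning and Liu, 2017). In educational testing and genomics, each subject supplies many responses, or items, that share unobserved causes. We ask whether both benchmarks remain attainable when these causes are correlated with the covariates.

For linear models, adjustment for latent variables is studied by Wang et al. (2017) and Bing et al. (2024), among others. For nonlinear models with fewer covariates than subjects, see Chen et al. (2023), Du et al. (2025), Lee and Ning (2025) and Ouyang et al. (2026b). Huang and Gu (2026) give algorithmic and inferential guarantees for generalized factor models without covariates.

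The closest work is Ouyang et al. (2026a), which to our knowledge has the strongest results for nonlinear models with $p\gg n$ and unrestricted dependence. Its bounds inherit the error of an initial estimator and do not shrink under iteration. The initial estimator analyzed there solves a nonconvex problem that ignores the covariates, so its error grows with the number $s_q$ of items having any nonzero effect. Table 1 compares the resulting guarantees with ours.

| | Ouyang et al. (2026a) | This paper |
|---|---|---|
| Starting point | nonconvex fit | zero |
| Items with some effect | $s_qs^3=o(n\wedge q)$ | up to all $q$ |
| $\ell_2$ error | $\sqrt{s\log p/n}+s\sqrt{s_q/(n\wedge q)}$ | $\sqrt{sL/n+1/q}$, and $\sqrt{sL/n}$ if $q\ge sn^c$ |
| Inference: sparsity | $s^{5/2}s_q+s^{3/2}\log p=o(\sqrt n)$ | $sL=o(\sqrt n)$ |
| Inference: number of items | $q\gg\sqrt n\,s^{5/2}s_q$ | $q\ge sn^c$ and $q\gg sL$ |
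| Inference: fraction of items affected by one covariate | $o(n^{-1/2})$ | any constant below the identification threshold |
| Decorrelation vector | sparse | may be dense |

*Table 1: Comparison with Theorems 1–2 of Ouyang et al. (2026a), evaluated at the initial rate in their Proposition 1.*

Our main new tool is an alternating algorithm that converges globally when $p\gg n$. It alternates a convex fit over a shrinking set with a step that expresses all items through a few reference items. We then remove the bias caused by estimating the latent variables, and construct the debiased estimator. The earlier ideas used in each step are credited in Section 3.

Section 2 describes the model, Section 3 the procedures and Section 4 the results. Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* We write $[q]=\{1,\dots,q\}$, and $\|x\|_n^2=n^{-1}\sum_ix_i^2$ for $x\in\mathbb R^n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. We set $\operatorname{tail}_d(b)=\min\{\|b-b'\|_1:\|b'\|_0\le d\}$. Positive constants $c,C$ may change between lines and do not depend on $n,p,q,s$. "With high probability" means with probability tending to one as $n,q\to\infty$.

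## 2 Model Setup

### 2.1 Generalized Latent Variable Models

The triples $(X_i,U_i,y_i)$, $i\in[n]$, are independent and identically distributed. The covariates $X_i=(1,X_{i1},\dots,X_{ip})^\top$ and the responses $y_i\in\mathbb R^q$ are observed. The vector $U_i\in\mathbb R^K$ is latent, and $K$ is fixed and known. Given $Z_i=(U_i^\top,X_i^\top)^\top$, the responses are independent, with
$$
y_{ij}\sim p_j(\cdot\mid w_{ij}^*),\qquad w_{ij}^*=\gamma_j^{*\top}U_i+\beta_j^{*\top}X_i .
$$
The families $p_j$ are known and may differ between items. The intercept is coordinate $0$ of $\beta_j^*$. In matrix form, $W^*=U\Gamma^{*\top}+XB^{*\top}$. For an item set $J$, we denote by $\Gamma_J,B_J$ the corresponding rows and by $W_J$ the corresponding columns.

Let $l_j(y,w)=\log p_j(y\mid w)$, with primes denoting derivatives in $w$. Writing $E_w$ for expectation under $p_j(\cdot\mid w)$, define
$$
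I_j(w)=-E_w\,l_j''(y,w),\qquad \mu_j(w,w')=E_{w'}\,l_j'(y,w)/I_j(w).
$$
Errors in $\theta=(\gamma,\beta)$ are measured by
$$
\|\theta\|_\diamond=\|\gamma\|_2+\{\beta^\top E(X_iX_i^\top)\beta\}^{1/2}+\|\beta\|_1/\sqrt s .
$$

### 2.2 Background and Challenges

Replacing $U_i$ by $U_i+A^\top X_i$ and $\beta_j^*$ by $\beta_j^*-A\gamma_j^*$ leaves the distribution of the data unchanged. This invariance and the nonlinearity of the model create three difficulties.

- An iterative method can drift towards a dense $A$, which destroys sparsity.
- Each $U_i$ is estimated from only $q$ responses. Plugging in the estimate creates a bias of order $1/q$, which matters for inference when $q\lesssim\sqrt n$.
- Inference requires the relevant row of $A$ to accuracy $o(n^{-1/2})$, although many items may have effects of order $n^{-1/2}$.

We address the first difficulty with reference items, a classical normalization in factor analysis (Anderson and Rubin, 1956). For a set $J$ of $K$ items with $\Gamma_J^*$ invertible, put
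$$
U_i^\dagger=\Gamma_J^*U_i+B_J^*X_i,\qquad \gamma_j^\dagger=(\Gamma_J^*)^{-\top}\gamma_j^*,\qquad \beta_j^\dagger=\beta_j^*-B_J^{*\top}\gamma_j^\dagger. \tag{1}
$$
Then $U_i^\dagger=(w^*_{ij})_{j\in J}$ and $w_{ij}^*=\gamma_j^{\dagger\top}U_i^\dagger+\beta_j^{\dagger\top}X_i$. If every $\beta_j^*$ is $s$-sparse, then every $\beta_j^\dagger$ is $(K+1)s$-sparse. We first estimate $\theta_j^\dagger=(\gamma_j^\dagger,\beta_j^\dagger)$ and then recover
$$
\beta_{jk}^*=\beta_{jk}^\dagger+\gamma_j^{\dagger\top}a_k,\qquad a_k=(\beta_{mk}^*)_{m\in J}. \tag{2}
$$

## 3 Proposed Algorithm and Inference Method

The tuning constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order. The sparsity bound $s$ and the constants $M,\delta,\eta$ are those of Section 4.

### 3.1 Alternating Algorithm

Let $\bar l_j(y,\cdot)$ agree with $l_j(y,\cdot)$ on $[-M,M]$, and continue it outside by its quadratic Taylor polynomial at the nearer endpoint. For $w\in\mathbb R^n$, put $\mathcal L_j(w)=-n^{-1}\sum_i\bar l_j(y_{ij},w_i)$.

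**Algorithm 1.** Set $\bar\varepsilon=C_1(sL/n+1/q)^{1/2}$, $\varepsilon_t=\bar\varepsilon^{\,1-2^{-t}}$ and $\hat W^{(0)}=0$. For $t=1,\dots,\lceil\log_2\log(1/\bar\varepsilon)\rceil$, perform three steps.

1. Minimize $\sum_j\mathcal L_j(w_j)$ over matrices $W=(w_1,\dots,w_q)=\hat W^{(t-1)}+\Lambda+X\Delta^\top$, where the rows of $\Delta$ are denoted by $\Delta_j$ and
$$
\|\Lambda\|_*\le C_1\sqrt{nq}\,\varepsilon_{t-1},\qquad \max_j\|\Delta_j\|_1\le C_1\sqrt s\,\varepsilon_{t-1}.
$$
Clip the entries of the minimizer to $[-M,M]$ and call the result $\tilde W$.

2. For each set $J$ of $K$ items, put $V=\tilde W_J$ and compute, for every $j$,
$$
(\hat\gamma_j,\hat\beta_j)\in\arg\min_{\gamma,\beta}\ \mathcal L_j(V\gamma+X\beta)+\varepsilon_t\|\beta\|_1/\sqrt s,\qquad \hat w_j=V\hat\gamma_j+X\hat\beta_j. \tag{3}
$$

3. Keep the fit that minimizes
$$
q^{-1}\sum_j\big\{\|\tilde w_j-\hat w_j\|_n+\operatorname{tail}_{(K+1)s}(\hat\beta_j)/\sqrt s+\varepsilon_t\|\hat\gamma_j\|_2\big\}, \tag{4}
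$$
and set $\hat W^{(t)}=(\hat w_1,\dots,\hat w_q)$.

After the last round, choose the reference set $J$ to maximize $|\det\hat\Gamma_J|$. Return the estimates $\hat\theta_j$ obtained by applying the normalization (1) to $(\hat\Gamma,\hat B)$.

Problem (3) is the item update of Ouyang et al. (2026a), who also raise nuclear-norm initialization as a question for future work. Step 1 builds on nuclear-norm constrained likelihood (Davenport et al., 2014) and on the idea of shrinking a constraint set in stages (Agarwal et al., 2012). Steps 2–3 convert a small prediction error into small nuclear and $\ell_1$ errors, which is what allows the set to shrink here.

### 3.2 Bias-Corrected Updates

Fix an integer $r\ge2$ and divide the items at random into nearly equal blocks $\mathcal B_0,\dots,\mathcal B_r$. Consider estimates $\hat\theta_1,\dots,\hat\theta_q$ and a subject that was not used to compute them. Dropping the index $i$, write $\hat w_m(u)=\hat\gamma_m^\top u+\hat\beta_m^\top X$.

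When item $j$ is treated, remove $J\cup\{j\}$ from $\mathcal B_0$ and compute
$$
\hat U=\arg\max_{u\in[-M,M]^K}\sum_{m\in\mathcal B_0}l_m(y_m,\hat w_m(u)). \tag{5}
$$
Define working residuals and their model means by
$$
\rho_m=\frac{l_m'(y_m,\hat w_m(\hat U))}{I_m(\hat w_m(\hat U))},\qquad \Phi_m(u)=\mu_m(\hat w_m(\hat U),\hat w_m(u)).
$$
For $b\in[r]$, let $H_b=\sum_{m\in\mathcal B_b}\hat\gamma_m\hat\gamma_m^\top$ and
$$
S_b=H_b^{-1}\sum_{m\in\mathcal B_b}\hat\gamma_m\rho_m,\qquad \bar S_b=S_b1\{\|S_b\|_2\le1\},\qquad \Psi_b(u)=H_b^{-1}\sum_{m\in\mathcal B_b}\hat\gamma_m\Phi_m(u).
$$
Starting from $f_{m,2}(u)=\Phi_m(u)-\hat\gamma_m^\top(u-\hat U)$, define for $b=2,\dots,r$
$$
P_{m,b}=\nabla^bf_{m,b}(\hat U)/b!,\qquad f_{m,b+1}=f_{m,b}-\langle P_{m,b},\Psi_1\otimes\cdots\otimes\Psi_b\rangle .
$$
The corrected response of an item $m\in J\cup\{j\}$ is
$$
\tilde y_m=\hat w_m(\hat U)+\rho_m-\sum_{b=2}^r\langle P_{m,b},\bar S_1\otimes\cdots\otimes\bar S_b\rangle. \tag{6}
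$$
It is nearly unbiased for $w_m^*$. This construction follows the principle of higher-order orthogonalization (Waterman and Lindsay, 1996; Bonhomme et al., 2024, 2026), with products of independent estimates in a Taylor expansion as in Koltchinskii and Li (2023). We use it to build a contraction for the sparse item parameters.

**Algorithm 2.** Divide the subjects into $r+1$ nearly equal folds, and let $n$ denote the fold size. Run Algorithm 1 on fold $0$. For $t=1,\dots,r$, use fold $t$ and the current estimates to form, for each $j\notin J$,
$$
y_{ij}^\circ=\tilde y_{ij}-\hat\gamma_j^\top(\tilde y_{iJ}-\hat U_i).
$$
Then update all these items simultaneously by minimizing
$$
\tfrac12\|y_j^\circ-\hat U\gamma-X\beta\|_n^2+\varepsilon_t'\|\beta\|_1/\sqrt s,\qquad \varepsilon_t'=C_1\sqrt{sL/n}+q^{-1/2}n^{-t/(2r)}. \tag{7}
$$
Here the matrix $\hat U$ has rows $\hat U_i^\top$.

After either algorithm, we undo the normalization by robust regression on the loadings, as in Wang et al. (2017), using a least-quantile criterion (Rousseeuw, 1984). For $k\in[p]$, let $\hat a_k$ minimize over $a$ the $\lceil(1-\delta-\eta/3)q\rceil$-th smallest of the numbers $|\hat\beta_{jk}+\hat\gamma_j^\top a|$. The estimated effects are
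$$
\check\beta_{jk}=\hat\beta_{jk}+\hat\gamma_j^\top\hat a_k. \tag{8}
$$
The minimizer can be found by enumerating the faces of an arrangement of $2q$ hyperplanes in $\mathbb R^{K+1}$.

### 3.3 Debiased Estimator

Fix an item $j_0$ and a covariate $k$, and let $\iota_k$ be the unit vector for the coordinate $X_{ik}$. Put
$$
\pi=\big(sL/\sqrt n+\sqrt{sL/q}\big)^{1/2},\qquad n_0=\lceil\pi n\rceil,\qquad n_1=n-n_0,
$$
$$
\zeta=\sqrt{sL/n_0}+(\pi q)^{-1/2},\qquad \tau=\{\log(1/\pi)\}^{1/3}.
$$

**Algorithm 3.**

1. Obtain $\hat\theta_j$ and $\hat a_k$ from Algorithm 2 on the first $n_0$ subjects. The remaining steps use the other $n_1$ subjects.

2. Draw a random set $\mathcal A$ of $\lceil\pi q\rceil$ items other than $j_0$. Let $V_i$ solve (5) with $\mathcal A$ in place of $\mathcal B_0$. For $j\notin\mathcal A$, compute $\tilde y_{ij}$ by (6), after removing $\mathcal A$ from all blocks.

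3. Let $\hat\sigma_j^2(h)=n_1^{-1}\sum_ih_i^2/I_j(\hat\gamma_j^\top V_i+\hat\beta_j^\top X_i)$. Choose $h\in\mathbb R^{n_1}$ to minimize $\hat\sigma_{j_0}^2(h)$ subject to
$$
\|h\|_\infty\le C_2,\qquad \|X^\top h/n_1-\iota_k\|_\infty\le C_2\sqrt{L/n},\qquad \|V^\top h/n_1-\hat a_k\|_\infty\le C_2\zeta. \tag{9}
$$
Write $\hat\sigma_j=\hat\sigma_j(h)$ and $T_j=\hat\beta_{jk}+n_1^{-1}\sum_ih_i(\tilde y_{ij}-\hat\beta_j^\top X_i)$.

4. Over the grid $\{u\in n^{-1}\mathbb Z^K:\|u\|_\infty\le C_3\zeta\}$, let $\hat u$ maximize
$$
\hat Q(u)=\frac1q\sum_{j\notin\mathcal A}\int_{-1}^1(1-|x|)\,e^{\hat\sigma_j^2\tau^2x^2/2}\cos\{\tau x\sqrt{n_1}(T_j-\hat\gamma_j^\top u)\}\,dx .
$$
Return $\tilde\beta_{j_0k}=T_{j_0}-\hat\gamma_{j_0}^\top\hat u$.

The weights adapt the program of Javanmard and Montanari (2014). Because all items share the same weights, the remaining confounding is a single $K$-vector. Step 4 estimates this vector by maximizing Jin's (2008) Fourier estimate of the proportion of null effects. It is inspired by Kotekal and Gao (2024), who showed that a Gaussian location can be estimated consistently when nearly half of the means are shifted.

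For fixed $K$ and $r$, all three algorithms consist of polynomially many convex programs and searches of polynomial size.

## 4 Theoretical Results

**Assumption 1.** For constants $M,\kappa>0$:

(i) $\|Z_i\|_\infty\le M$ and $|w_{ij}^*|\le M$ almost surely, and $\Sigma=EZ_iZ_i^\top$ satisfies $\lambda_{\min}(\Sigma)\ge\kappa$;

(ii) $\|\gamma_j^*\|_2\le M$ for all $j$, and $\lambda_{\min}(\Gamma^{*\top}\Gamma^*/q)\ge\kappa$;

(iii) $\|\beta_j^*\|_0\le s$ for all $j$, where $s\ge1$.

**Assumption 2.** The following hold uniformly in $j$ and $y$, with constants depending on the compact interval containing $w,w'$.

(i) We have $c\le-l_j''\le C$ and $|l_j'''|\le C$. Under $p_j(\cdot\mid w)$, the score $l_j'(y,w)$ has mean zero, variance $I_j(w)$ and sub-exponential norm at most $C$.

(ii) The map $w'\mapsto\mu_j(w,w')$ has $r+1$ bounded derivatives.

Assumptions 1 and 2(i) are the counterparts, for identically distributed subjects, of Assumptions 1–2 in Ouyang et al. (2026a). Assumption 2(ii) is additional. In the linear, logistic, probit and Poisson models, $\mu_j(w,w')=\{g(w')-g(w)\}/g'(w)$ with $g$ the mean function, so it holds for every $r$.

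Our first result needs neither an initial estimator nor an identification condition.

**Proposition 1 (Global Convergence).** *Suppose that Assumptions 1 and 2(i) hold, $s^2L=o(n)$ and $(\log q)^3=O(n)$. With high probability, the reference set satisfies $\|(\Gamma_J^*)^{-1}\|\le C$, and*
$$
\max_j\|\hat\theta_j-\theta_j^\dagger\|_\diamond\le C\varepsilon,
$$
*where*

*(a) $\varepsilon=\sqrt{sL/n+1/q}$ for Algorithm 1;*

*(b) $\varepsilon=\sqrt{sL/n}$ for Algorithm 2, provided that Assumption 2(ii) holds and $q\ge sn^{2/r}$.*

To identify the effects of covariate $k$, we require the true column to be sparser, by a margin, than every observationally equivalent column.

**Assumption 3 (for covariate $k$).** For constants $\delta,\eta>0$, at most $\delta q$ of the $\beta_{jk}^*$ are nonzero, and
$$
\operatorname{card}\{j:|\beta_{jk}^*+\gamma_j^{*\top}a|>\eta\|a\|_2\}\ge(\delta+\eta)q\qquad\text{for all }a\ne0 .
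$$

The second requirement follows from the first whenever
$$
\operatorname{card}\{j:|\gamma_j^{*\top}v|>\eta\}\ge(2\delta+\eta)q\qquad\text{for all unit vectors }v. \tag{10}
$$
Thus no lower bound on the nonzero effects is needed. By Assumption 1(ii), at least $\kappa q/(2M^2)$ items have $|\gamma_j^{*\top}v|>\sqrt{\kappa/2}$. Hence (10) always holds for small $\delta,\eta$, and the regime $s_q=o(q)$ is covered automatically.

**Theorem 1 (Estimation Rate).** *Under the conditions of Proposition 1(a) or (b), suppose that Assumption 3 holds for every $k\in[p]$. With the corresponding $\varepsilon$, and with high probability,*
$$
\max_{j\in[q]}\|\check\beta_j-\beta_j^*\|_2\le C\varepsilon,\qquad \max_{j\in[q]}\|\check\beta_j-\beta_j^*\|_1\le C\sqrt s\,\varepsilon,
$$
*where the norms are taken over the $p$ covariate effects.*

For inference, let $F=E\{I_{j_0}(w_{ij_0}^*)Z_iZ_i^\top\}$. This is the information matrix of item $j_0$ when $U_i$ is observed.

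**Theorem 2 (Asymptotic Normality).** *Suppose that Assumptions 1–2 hold, that Assumption 3 holds for the covariate $k$ of interest, and that $|Z_i^\top F^{-1}\iota_k|\le M$ almost surely. If*
$$
sL=o(\sqrt n\wedge q),\qquad q\ge sn^{2/r},\qquad(\log q)^4=O(n),
$$
*then*
$$
\sqrt n\,(\tilde\beta_{j_0k}-\beta_{j_0k}^*)/\hat\sigma_{j_0}\xrightarrow{d}N(0,1),\qquad \hat\sigma_{j_0}^2\le\iota_k^\top F^{-1}\iota_k+o_p(1).
$$
*If also $\|F^{-1}\iota_k\|_1\sqrt{L/n}\to0$, then $\hat\sigma_{j_0}^2=\iota_k^\top F^{-1}\iota_k+o_p(1)$.*

The quantity $\iota_k^\top F^{-1}\iota_k$ is the asymptotic variance in Theorem 2 of Ouyang et al. (2026a), and the bound on $Z_i^\top F^{-1}\iota_k$ follows from their conditions. Our theorem holds along every sequence of models satisfying its assumptions with fixed constants. The interval $\tilde\beta_{j_0k}\pm z_{1-\alpha/2}\hat\sigma_{j_0}/\sqrt n$ is therefore asymptotically valid uniformly over such models.

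For example, both theorems apply with $r=20$ when $p=n^2$, $s=n^{0.3}$, $q=n^{0.4}$ and every item has covariate effects. The next result shows that the estimation rate and the constant $2$ in (10) cannot be improved.

**Proposition 2 (Lower Bounds).** *Fix loadings satisfying Assumption 1(ii) and families satisfying Assumption 2(i). Consider the models that satisfy Assumption 1, with $M$ large enough and $\kappa$ small enough.*

*(i) Suppose that $p/s\to\infty$ and $s^2\log p\le n$. Every estimator of $\beta_1^*$ has worst-case $\ell_2$ error at least $c\sqrt{s\log(p/s)/n}$ with probability at least $1/2$. This holds even if $U$ is observed and all other items have no effects.*

*(ii) Suppose that $\|\Gamma^*v\|_0\le2\lfloor\delta q\rfloor$ for a unit vector $v$. Then two models, each with at most $\delta q$ nonzero effects per covariate, have the same data distribution, while their values of $\beta_{jk}^*$ differ by $\gamma_j^{*\top}v$ for every $j$.*

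By (i), the $\ell_2$ rate in case (b) of Theorem 1 is minimax whenever $L\asymp\log(p/s)$, in particular when $p\ge n\vee q$. In (ii), the mean squared difference is at least $\kappa$, so uniformly consistent estimation is impossible.

**Corollary 1.** *Let the loadings be drawn independently from a law $\Pi$ with bounded support and nonsingular second moment. Put $\delta^*=\frac12\inf_{\|v\|_2=1}\Pi(\gamma^\top v\ne0)$. Almost surely, for large $q$, condition (10) holds with some fixed $\eta>0$ if $\delta<\delta^*$, and Proposition 2(ii) applies if $\delta>\delta^*$. If $\Pi$ has a density, then $\delta^*=1/2$.*

**Remark 1.** An accurate initial estimator cannot by itself replace an identification condition. Adding $n^{-1/3}vX_{ik}$ to $U_i$ and subtracting $n^{-1/3}\gamma_j^{*\top}v$ from $\beta^*_{jk}$ leaves the data unchanged. One estimator of $U$ can be $n^{-1/3}$-accurate in both models, but no estimator of the effects is root-$n$ consistent in both. For this reason, Table 1 reads the theorems of Ouyang et al. (2026a) together with their restriction on $s_q$.

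## 5 Discussion and Future Directions

Both benchmarks of sparse regression remain attainable with latent variables once $q$ exceeds $sL$ by a small power of $n$. The condition $sL=o(\sqrt n)$ matches the known barrier for linear regression with an unknown Gaussian design (Cai and Guo, 2017). We have not proved that barrier for bounded designs, and we do not claim that the condition on $q$ is necessary.

The results are asymptotic and concern covariate effects and loadings. The tuning uses $s,M,\delta,\eta$, and the search over reference sets has size of order $q^K$. Our bound on the remainder in Theorem 2 is of order $1/\tau$, which decays slowly. Adaptive tuning, cheaper selection of reference items and a numerical study are left for future work.

## Supplementary Material

### A. Preliminary Lemmas

Write $\xi_{ij}=l_j'(y_{ij},w_{ij}^*)$, $\Xi=(\xi_1,\dots,\xi_q)$ and $\lambda_0=\sqrt{L/n}$. Since $\kappa\|\theta_j^*\|_2^2\le E(w_{ij}^*)^2\le M^2$, we have $\|\beta_j^*\|_1\le C\sqrt s$ and $\|\theta_j^*\|_\diamond\le C$. Also $\|\beta\|_2\le C\|\theta\|_\diamond$ for every $\theta$.

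On compact intervals, Taylor's formula bounds the Kullback–Leibler divergence between $p_j(\cdot\mid w)$ and $p_j(\cdot\mid w')$ by $C(w-w')^2$. Pinsker's inequality and the bounds on $l_j'',l_j'''$ then show that $I_j$ is Lipschitz. Expanding $l_j'(y,w)$ around $w'$ gives
$$
\mu_j(w,w')=w'-w+O(|w'-w|^2). \tag{A.1}
$$

**Lemma 1.** *Under the conditions of Proposition 1, there is a constant $C_0$ such that, with high probability,*
$$
\|Z^\top Z/n-\Sigma\|_{\max}\le C_0\lambda_0,\qquad \max_j\|Z^\top\xi_j/n\|_\infty\le C_0\lambda_0,
$$
$$
\max_j\|\xi_j\|_n\le C_0,\qquad \|\Xi\|\le C_0(\sqrt n+\sqrt q).
$$

*Proof.* The first two bounds follow from the inequalities of Hoeffding and Bernstein with a union bound. With high probability, all $|\xi_{ij}|$ are at most $C\log(nq)$. Bernstein's inequality for the truncated squares then gives the third bound, because $\log^3(nq)=O(n)$.

For the last bound, condition on $Z$. For independent centered entries with bounded fourth moments, Latała's (2005) theorem gives $E\|\Xi\|\le C\{\sqrt n+\sqrt q+(nq)^{1/4}\}$. The norm is a supremum of linear forms with unit coefficient vectors. The Efron–Stein inequality therefore bounds its variance by $4E\max_{ij}\xi_{ij}^2\le C\log^2(nq)$. Chebyshev's inequality completes the proof. ∎

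We work on this event, on each fold where folds are used. With $\vartheta=(C_0s\lambda_0)^{1/2}\to0$, it implies
$$
\big|\|Zx\|_n-(x^\top\Sigma x)^{1/2}\big|\le\vartheta\|x\|_1/\sqrt s\qquad\text{for all }x. \tag{A.2}
$$
The next two lemmas are deterministic, so $V$ may depend on the responses.

**Lemma 2.** *Let $V\in[-M,M]^{n\times K}$. Suppose that a loss $\mathcal L$, vectors $w^\circ,\nu\in\mathbb R^n$ and a parameter $\theta^\circ=(\gamma^\circ,\beta^\circ)$ satisfy, for all $w,g,b$:*

*(a) $c\|w-w^\circ\|_n^2\le\mathcal L(w)-\mathcal L(w^\circ)+\nu^\top(w-w^\circ)/n\le C\|w-w^\circ\|_n^2$;*

*(b) $|\nu^\top(Vg+Xb)|/n\le C\varepsilon\|g\|_2+\varepsilon\|b\|_1/(2\sqrt s)$;*

*(c) $\|V\gamma^\circ+X\beta^\circ-w^\circ\|_n+\operatorname{tail}_{Cs}(\beta^\circ)/\sqrt s\le C\varepsilon$;*

*(d) $\|g\|_2+\|b\|_2\le C\|Vg+Xb\|_n+C\vartheta\|b\|_1/\sqrt s$.*

*Then, for large $n$, any minimizer $\hat\theta$ of $\mathcal L(V\gamma+X\beta)+\varepsilon\|\beta\|_1/\sqrt s$ satisfies*
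$$
\|\hat\theta-\theta^\circ\|_\diamond+\|V\hat\gamma+X\hat\beta-w^\circ\|_n\le C\varepsilon .
$$

*Proof.* Let $(g,b)=\hat\theta-\theta^\circ$ and $x=\|V\hat\gamma+X\hat\beta-w^\circ\|_n$. Separating the $Cs$ largest coordinates of $\beta^\circ$ gives
$$
\|\beta^\circ\|_1-\|\hat\beta\|_1\le C\sqrt s(\|b\|_2+\varepsilon)-\|b\|_1 .
$$
Compare the objective at $\hat\theta$ and at $\theta^\circ$. Using (a)–(c), and then (d), we obtain
$$
cx^2+\frac{\varepsilon\|b\|_1}{2\sqrt s}\le C\varepsilon^2+C\varepsilon(\|g\|_2+\|b\|_2)\le C\varepsilon^2+C\varepsilon x+C\vartheta\frac{\varepsilon\|b\|_1}{\sqrt s}.
$$
The last term can be absorbed, so $x+\|b\|_1/\sqrt s\le C\varepsilon$. Now (d) gives $\|g\|_2\le C\varepsilon$, whence $\|Xb\|_n\le C\varepsilon$. Inequality (A.2) transfers this to the population norm. ∎

Call $V\in[-M,M]^{n\times K}$ an *$\varepsilon$-surrogate* if $U=VG+XA+R$, where $\|G\|\le C$ and
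$$
\|Rv\|_n+\operatorname{tail}_{K(K+2)s}(Av)/\sqrt s\le C\varepsilon\qquad\text{for all unit }v\in\mathbb R^K.
$$
Its targets are $\theta_j^\circ=(G\gamma_j^*,\ \beta_j^*+A\gamma_j^*)$.

**Lemma 3.** *Let $V$ be an $\varepsilon$-surrogate with $\varepsilon\to0$. For large $n$, we have $\|G^{-1}\|+\max_j\|\theta_j^\circ\|_\diamond\le C$, and Lemma 2(d) holds. If $\varepsilon\ge2C_0\sqrt s\lambda_0$, then Lemma 2 applies to every $\mathcal L_j$, with $w^\circ=w_j^*$ and $\theta^\circ=\theta_j^\circ$.*

*Proof.* For unit $v$, the tail bound gives $\|Av\|_1\le C\sqrt s(\|Av\|_2+\varepsilon)$. Applying (A.2) to $Uv-XAv=VGv+Rv$ yields
$$
c(1+\|Av\|_2)\le C\|Gv\|_2+C\varepsilon+C\vartheta(1+\|Av\|_2).
$$
Hence $\|Gv\|_2\ge c$, $\|Av\|_2\le C$ and $\|Av\|_1\le C\sqrt s$. The defining identity gives $\|XAv\|_n\le C$, so (A.2) bounds $\|\theta_j^\circ\|_\diamond$.

For arbitrary $(g,b)$, put $v=G^{-1}g$. Then $Vg+Xb=Uv+X(b-Av)-Rv$, and (A.2) gives
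$$
c(\|v\|_2+\|b-Av\|_2)\le\|Vg+Xb\|_n+C(\varepsilon+\vartheta)\|v\|_2+\vartheta\|b\|_1/\sqrt s .
$$
This implies (d). The same identity and Lemma 1 give
$$
|\xi_j^\top(Vg+Xb)|/n\le C_0\lambda_0\|b\|_1+C(\sqrt s\lambda_0+\varepsilon)\|g\|_2,
$$
which is (b) with $\nu=\xi_j$. Condition (a) holds by the construction of $\bar l_j$. Condition (c) holds because $V\gamma_j^\circ+X\beta_j^\circ=w_j^*-R\gamma_j^*$. ∎

**Lemma 4.** *(i) If $x_1,\dots,x_q\ge0$ have mean $\bar x$, then some set $J$ of $K$ items satisfies $\max_{j\in J}x_j\le C\bar x$ and $\|(\Gamma_J^*)^{-1}\|\le C$.*

*(ii) Suppose that $\|(\Gamma_J^*)^{-1}\|\le C$, and that the columns of $V\in[-M,M]^{n\times K}$ are within $C\varepsilon$ of those of $W_J^*$ in $\|\cdot\|_n$. Then $V$ is an $\varepsilon$-surrogate whose targets are given by (1).*

*Proof.* (i) Discard the items with $x_j>2M^2\bar x/\kappa$, of which there are at most $\kappa q/(2M^2)$. The others satisfy $\lambda_{\min}(\sum\gamma_j^*\gamma_j^{*\top})\ge\kappa q/2$. We can therefore choose $K$ of their loadings successively, each at distance at least $\sqrt{\kappa/2}$ from the span of the earlier ones. The resulting matrix has bounded entries and determinant bounded away from zero.

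(ii) Take $G=(\Gamma_J^*)^{-\top}$, $A=-B_J^{*\top}G$ and $R=(W_J^*-V)G$. ∎

### B. Proof of Proposition 1(a)

We show by induction that $W^*$ is feasible in Step 1. Constants in the induction depend on neither $t$ nor $C_1$. For $t=1$, feasibility follows from $\varepsilon_0=1$, $\|U\Gamma^{*\top}\|_*\le C\sqrt{nq}$ and $\|\beta_j^*\|_1\le C\sqrt s$. For all $t\ge1$ we have $2C_0\sqrt s\lambda_0\le\varepsilon_t\le\bar\varepsilon^{1/2}\to0$, as Lemma 3 requires.

*The convex step.* Suppose that $W^*$ is feasible in round $t$. Strong convexity bounds the squared error of the minimizer by a multiple of the inner product of that error with $\Xi$. Clipping can only reduce the error. By norm duality and Lemma 1,
$$
\frac{\|\tilde W-W^*\|_F^2}{nq}\le CC_1\varepsilon_{t-1}\Big(\frac{\|\Xi\|}{\sqrt{nq}}+\sqrt s\lambda_0\Big)\le C\varepsilon_{t-1}\bar\varepsilon=C\varepsilon_t^2 .
$$

*A good candidate exists.* Apply Lemma 4(i) to $x_j=\|\tilde w_j-w_j^*\|_n$. By Lemma 4(ii), the resulting $\tilde W_J$ is an $\varepsilon_t$-surrogate with $(K+1)s$-sparse targets $\beta_j^\circ$. By Lemma 3, its criterion (4) is at most $C\varepsilon_t$.

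*The selected candidate is good.* Let $V$ and $\hat\theta_j$ now denote the selected fit, whose criterion is also at most $C\varepsilon_t$. The numbers
$$
x_j=\|w_j^*-\hat w_j\|_n+\operatorname{tail}_{(K+1)s}(\hat\beta_j)/\sqrt s+\varepsilon_t\|\hat\gamma_j\|_2
$$
then have mean at most $C\varepsilon_t$. Let $J'$ be the set that Lemma 4(i) supplies for them. The identity
$$
U=\big\{V\hat\Gamma_{J'}^\top+X(\hat B_{J'}-B_{J'}^*)^\top+(W_{J'}^*-\hat W^{(t)}_{J'})\big\}(\Gamma_{J'}^*)^{-\top}
$$
shows that $V$ is an $\varepsilon_t$-surrogate. Lemma 3 gives $\max_j\|\hat\theta_j-\theta_j^\circ\|_\diamond\le C\varepsilon_t$.

*Feasibility in the next round.* We have
$$
W^*-\hat W^{(t)}=\{R\Gamma^{*\top}+V(\Gamma^\circ-\hat\Gamma)^\top\}+X(B^\circ-\hat B)^\top .
$$
The matrix in braces has rank at most $2K$ and Frobenius norm at most $C\sqrt{nq}\,\varepsilon_t$. The rows of $B^\circ-\hat B$ have $\ell_1$ norm at most $C\sqrt s\,\varepsilon_t$. Thus $W^*$ is feasible in round $t+1$ if $C_1$ is large enough.

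*Normalization.* In the last round, $\varepsilon_t\le e\bar\varepsilon$. Uniformly over sets $J'$ of size $K$,
$$
\det\hat\Gamma_{J'}=\det G\,\det\Gamma_{J'}^*+O(\bar\varepsilon).
$$
By Lemma 4(i), the maximizing set $J$ therefore satisfies $\|\hat\Gamma_J^{-1}\|+\|(\Gamma_J^*)^{-1}\|\le C$. The map
$$
(\gamma_j,\beta_j)_j\mapsto(\Gamma_J^{-\top}\gamma_j,\ \beta_j-B_J^\top\Gamma_J^{-\top}\gamma_j)_j
$$
sends $(\theta_j^\circ)_j$ to $(\theta_j^\dagger)_j$, because $G$ and $A$ cancel. It is Lipschitz in $\max_j\|\cdot\|_\diamond$ wherever this norm and $\|\Gamma_J^{-1}\|$ are bounded. This proves (a). ∎

### C. Proof of Proposition 1(b)

Call an item set $\mathcal B$ *regular* if $\lambda_{\min}(\sum_{m\in\mathcal B}\gamma_m^*\gamma_m^{*\top})\ge\kappa|\mathcal B|/2$. By Chebyshev's inequality, a uniformly random set of growing size is regular with high probability, and remains so when a vanishing fraction of it is removed. We work on the event that all blocks in use are regular.

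Condition on $J$, the blocks and the current estimates. Suppose that $\|(\Gamma_J^*)^{-1}\|\le C$ and $\max_m\|\hat\theta_m-\theta_m^\dagger\|_\diamond\le C\varepsilon$, where $\sqrt s\,\varepsilon\to0$. For a fresh subject, put
$$
d_m=|\hat w_m(U^\dagger)-w_m^*|,\qquad \bar d=q^{-1}\sum_md_m,\qquad D_m=d_m+\bar d .
$$
Over the subjects of a fresh fold, boundedness and (A.2) give
$$
\max_{i,m}D_{im}\le C\sqrt s\,\varepsilon,\qquad \max_m\|D_m\|_n\le C\varepsilon. \tag{C.1}
$$
In particular, $\hat w_m(u)$ is bounded on $[-M,M]^K$, a box that contains $U^\dagger$. For a regular set $\mathcal B$, the objective in (5) is strongly concave with modulus $c|\mathcal B|$. Bounding its gradient at $U^\dagger$ gives
$$
\|\hat U-U^\dagger\|_2\le\frac C{|\mathcal B|}\Big(\sum_{m\in\mathcal B}d_m+\Big\|\sum_{m\in\mathcal B}\hat\gamma_m\xi_m\Big\|_2\Big). \tag{C.2}
$$
Let $\varsigma=q^{-1/2}+\|q^{-1}\sum_{m\in\mathcal B_0}\hat\gamma_m\xi_m\|_2$. Let $E_0$ denote expectation given the subject's $Z$ and its responses in $\mathcal B_0$.

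**Lemma 5.** *For $m\notin\mathcal B_0$, the response $\tilde y_m$ has conditional sub-exponential norm at most $C$, and*
$$
|E_0\tilde y_m-w_m^*|\le C\{D_m(D_m+\varsigma)+\varsigma^{r+1}\},
$$
$$
E_0\{\tilde y_m-w_m^*-\xi_m/I_m(w_m^*)\}^2\le C(D_m+\varsigma)^2 .
$$

*Proof.* Put $\Omega=D_m+\|\hat U-U^\dagger\|_2+q^{-1/2}$. Then $\Omega\le C$, and $\Omega\le C(D_m+\varsigma)$ by (C.2).

By (A.1), $\Psi_b(u)=u-\hat U+O(\|u-\hat U\|_2^2)$ and $f_{m,2}(u)=O(\|u-\hat U\|_2^2)$. Each step of the recursion thus removes the lowest-order Taylor term at $\hat U$. By Assumption 2(ii), the tensors $P_{m,b}$ and all derivatives of $f_{m,b}$ up to order $r+1$ stay bounded. Hence
$$
f_{m,2}(U^\dagger)=\sum_{b=2}^r\langle P_{m,b},\Psi_1(U^\dagger)\otimes\cdots\otimes\Psi_b(U^\dagger)\rangle+O(\Omega^{r+1}). \tag{C.3}
$$

With $w=\hat w_m(\hat U)$, we have $E_0\rho_m=\mu_m(w,w_m^*)$. The function $w'\mapsto\mu_m(w,w')-(w'-w)$ has derivative $O(|w'-w|)$. Comparing its values at $w_m^*$ and $\hat w_m(U^\dagger)$ gives
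$$
\hat w_m(\hat U)+E_0\rho_m-w_m^*=f_{m,2}(U^\dagger)+O(D_m\Omega). \tag{C.4}
$$

Since the functions $\mu_m$ are Lipschitz in $w'$, we have $E_0S_b=\Psi_b(U^\dagger)+O(\bar d)$ and $\Psi_b(U^\dagger)=O(\Omega)$. Rosenthal's inequality gives $E_0\|S_b\|_2^a\le C\Omega^a$ for each fixed $a\ge1$. Truncation changes the mean by at most $E_0\|S_b\|_2^{r+1}$, so
$$
E_0\bar S_b=\Psi_b(U^\dagger)+O(\bar d+\Omega^{r+1}).
$$
The vectors $\bar S_b$ are conditionally independent, and each product in (6) has at least two factors. The mean of the sum in (6) therefore equals the sum in (C.3) up to $O(D_m\Omega+\Omega^{r+1})$. Subtracting this from (C.4) proves the bias bound.

The remaining claims follow from three bounds:

- $|\hat w_m(\hat U)-w_m^*|\le C\Omega$;
- $|\rho_m-\xi_m/I_m(w_m^*)|\le C(1+|\xi_m|)\Omega$;
- the sum in (6) is at most $C\|\bar S_1\|_2\le C$ in absolute value. ∎

We now show by induction that the error after round $t$ is at most $C\varepsilon_t'$. Part (a) gives this for $t=0$, and the reference items have zero error throughout. Note that $\sqrt s\,\varepsilon_t'\to0$.

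Fix a round $t\ge1$. Since $q\ge n^{2/r}$, Bernstein's inequality gives, with high probability,
$$
\varsigma\le C\sqrt{\log(nq)/q}\le n^{-1/(2r)}
$$
for all subjects and all treated items $j$. Put $w_i^\circ=E_0y_{ij}^\circ$. By (1),
$$
\begin{aligned}
w_i^\circ-\gamma_j^{\dagger\top}\hat U_i-\beta_j^{\dagger\top}X_i={}&(\gamma_j^\dagger-\hat\gamma_j)^\top(U_i^\dagger-\hat U_i)\\
&+(E_0\tilde y_{ij}-w_{ij}^*)-\hat\gamma_j^\top(E_0\tilde y_{iJ}-U_i^\dagger).
\end{aligned}
$$
By (C.1), (C.2) and Lemma 5, the $\|\cdot\|_n$ norm of this expression is at most
$$
C\big\{\sqrt s\,(\varepsilon_{t-1}')^2+\varepsilon_{t-1}'n^{-1/(2r)}+n^{-1/2}\big\}\le C\varepsilon_t' .
$$
The last inequality uses $s^2L\le n$ and $\sqrt{s/q}\le n^{-1/r}$.

Apply Lemma 2 to (7), with $V=\hat U$, $\theta^\circ=\theta_j^\dagger$ and $\nu=y_j^\circ-w^\circ$. We have just verified (c), and (a) is immediate. Condition (d) follows from Lemmas 4(ii) and 3, because $\max_i\|\hat U_i-U_i^\dagger\|_2\to0$.

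Given $Z$ and the responses in $\mathcal B_0$, the design $(\hat U,X)$ is fixed and bounded, while the $\nu_i$ are independent, centered and sub-exponential. Bernstein's inequality and a union bound give $\|(\hat U,X)^\top\nu/n\|_\infty\le C\lambda_0$ for all $j$, with high probability. This constant does not depend on $C_1$, so (b) holds when $C_1$ is large.

This completes the induction. There are only $r$ rounds, and $\varepsilon_r'\le C\sqrt{sL/n}$. ∎

### D. Proof of Theorem 1

Put $x_{jk}=\hat\beta_{jk}+\hat\gamma_j^\top a_k-\beta_{jk}^*$ and $\bar x_k=q^{-1}\sum_j|x_{jk}|$. By (2),
$$
x_j=\hat\beta_j-\beta_j^\dagger+B_J^{*\top}(\hat\gamma_j-\gamma_j^\dagger).
$$
Proposition 1 gives $\|x_j\|_2\le C\varepsilon$ and $\|x_j\|_1\le C\sqrt s\,\varepsilon$. By the triangle inequality, the vector $\bar x$ obeys the same bounds.

Fix $k$ and let $z=4\bar x_k/\eta$. At most $\eta q/4$ items have $|x_{jk}|>z$. Thus at least $(1-\delta-\eta/4)q$ absolute residuals at $a=a_k$ are at most $z$. By minimality, at least $(1-\delta-\eta/3)q$ absolute residuals at $\hat a_k$ are at most $z$. Discarding the items with $|x_{jk}|>z$ leaves more than $(1-\delta-\eta)q$ items satisfying
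$$
|\beta_{jk}^*+\gamma_j^{\dagger\top}(\hat a_k-a_k)|\le2z+C\varepsilon\|\hat a_k-a_k\|_2 .
$$
If $\hat a_k\ne a_k$, apply Assumption 3 with $a=(\Gamma_J^*)^{-1}(\hat a_k-a_k)$. For at least one of these items, the left side exceeds $c\|\hat a_k-a_k\|_2$. Since $\varepsilon\to0$,
$$
\|\hat a_k-a_k\|_2\le C\bar x_k\le C\varepsilon. \tag{D.1}
$$
This used Assumption 3 only for covariate $k$. By (8), $|\check\beta_{jk}-\beta_{jk}^*|\le|x_{jk}|+C\bar x_k$. Taking norms over $k$ proves the theorem. ∎

### E. Proof of Theorem 2

Let $\varepsilon=\sqrt{sL/n_0}$. The definition of $\pi$ gives
$$
\pi\to0,\qquad n_0\ge n^{3/4},\qquad \pi q\ge q^{3/4},\qquad \zeta\le\sqrt n\,\varepsilon\zeta\le\pi,\qquad s\varepsilon^2\to0 .
$$
Hence Proposition 1(b) and (D.1) apply to the first $n_0$ subjects, with rate $\varepsilon$.

Let $\mathcal F$ be generated by these subjects, the random item sets, and $(Z_i,y_{i\mathcal A})$ for $i>n_0$. The set $\mathcal A$ is regular with high probability. The standardized noise sum in (C.2) has bounded fourth moment. Thus (A.2), (C.2) and Chebyshev's inequality give, with high probability,
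$$
n_1^{-1}\sum_i\|V_i-U_i^\dagger\|_2^2\le C\zeta^2. \tag{E.1}
$$
These events and the weights $h$ are $\mathcal F$-measurable.

**Step 1: the weights.** Define
$$
\alpha(h)=U^{\dagger\top}h/n_1-a_k,\qquad \sigma_j^2(h)=n_1^{-1}\sum_ih_i^2/I_j(w_{ij}^*).
$$
For bounded $h$ with $\|X^\top h/n_1-\iota_k\|_\infty\le C\lambda_0$, equations (1), (C.1), (D.1) and (E.1) give
$$
\alpha(h)=\Gamma_J^*U^\top h/n_1+O(\zeta)=V^\top h/n_1-\hat a_k+O(\zeta),\qquad \max_j|\hat\sigma_j^2(h)-\sigma_j^2(h)|\le C\zeta. \tag{E.2}
$$

Let $\omega=F^{-1}\iota_k$ and $h_i^*=I_{j_0}(w_{ij_0}^*)Z_i^\top\omega$. These weights are bounded, and $Eh_i^*Z_i=\iota_k$. By Hoeffding's inequality and (E.2), $h^*$ satisfies (9) with high probability when $C_2$ is large. Moreover, $\sigma_{j_0}^2(h^*)=\iota_k^\top\omega+o_p(1)$. Minimality of $h$ proves the upper bound on $\hat\sigma_{j_0}^2$.

From now on, write $\alpha=\alpha(h)$ and $\sigma_j=\sigma_j(h)$ for the selected weights. By (9) and (E.2), $\|\alpha\|_2+\|U^\top h/n_1\|_2\le C\zeta$. Also $c\le\sigma_j\le C$, because $n_1^{-1}\sum_ih_iX_{ik}\ge1/2$.

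If $\|\omega\|_1\lambda_0\to0$, then $h^\top Z\omega/n_1=\iota_k^\top\omega+o_p(1)$, since $\|\omega\|_2\le C$. By Cauchy–Schwarz, the square of the left side is at most $\sigma_{j_0}^2\,\sigma_{j_0}^2(h^*)$. As $\iota_k^\top\omega\ge1/(\iota_k^\top F\iota_k)\ge c$, this gives the matching lower bound.

**Step 2: expansion of $T_j$.** For $j\notin\mathcal A$, put
$$
N_j=n_1^{-1/2}\sum_ih_i\xi_{ij}/I_j(w_{ij}^*),\qquad \chi_{ij}=\tilde y_{ij}-w_{ij}^*-\xi_{ij}/I_j(w_{ij}^*).
$$
Given $\mathcal F$, the $N_j$ are independent and centered, with variances $\sigma_j^2$. By (1) and (2),
$$
\sqrt{n_1}\,(T_j-\beta_{jk}^*-\gamma_j^{\dagger\top}\alpha)=N_j+\mathrm{rem}_j, \tag{E.3}
$$
where
$$
\mathrm{rem}_j=\sqrt{n_1}\,(X^\top h/n_1-\iota_k)^\top(\beta_j^\dagger-\hat\beta_j)+n_1^{-1/2}\sum_ih_i\chi_{ij}.
$$
The first term is $O(\sqrt n\,\varepsilon^2)$ by (9). Given $\mathcal F$, the $\chi_{ij}$ are independent over $i$, and $E(\varsigma^a\mid\mathcal F)\le Cq^{-a/2}$ for fixed $a$. Lemma 5 and (C.1) therefore bound the conditional mean of the second term by $C\sqrt n(\varepsilon\zeta+q^{-(r+1)/2})$, and its conditional variance by $C\zeta^2$. Since $q^{-(r+1)/2}\le1/n$,
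$$
\max_{j\notin\mathcal A}E(|\mathrm{rem}_j|\mid\mathcal F)\le C\pi. \tag{E.4}
$$

**Step 3: estimation of $\alpha$.** Let
$$
\varphi(z)=\int_{-1}^1(1-|x|)\cos(xz)\,dx=\frac{2(1-\cos z)}{z^2}.
$$
Then $\varphi(0)=1$ and $0\le\varphi(z)\le\min(1,4/z^2)$. Put
$$
z_j(u)=\sqrt{n_1}\{\beta_{jk}^*+\gamma_j^{\dagger\top}(\alpha-u)\},\qquad Q(u)=q^{-1}\sum_{j=1}^q\varphi(\tau z_j(u)).
$$
We pass from $\hat Q$ to $Q$ by four replacements, each uniform over the grid.

1. Replace $\hat\sigma_j$ by $\sigma_j$, and $\sqrt{n_1}(T_j-\hat\gamma_j^\top u)$ by $z_j(u)+N_j$. By (E.2)–(E.4) and the bound $\sqrt n\|\hat\gamma_j-\gamma_j^\dagger\|_2\|u\|_2\le C\pi$, the error is $O_p(e^{C\tau^2}\pi)$.
2. Replace the resulting independent summands by their conditional means. The grid has at most $Cn^K$ points, so Hoeffding's inequality bounds the error by $O_p(e^{C\tau^2}\sqrt{\log n/q})$.
3. Replace $N_j$ in these means by a $N(0,\sigma_j^2)$ variable. Lindeberg's replacement argument shows that the two characteristic functions differ by at most $C|t|^3/\sqrt{n_1}$ at frequency $t$. The error is $O(e^{C\tau^2}/\sqrt n)$, and each mean becomes $\varphi(\tau z_j(u))$.
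4. Restore the items in $\mathcal A$, at a cost of at most $2\pi$.

Each error is $O_p(e^{C\tau^2}\pi)$, which is $o_p(1)$ by the choice of $\tau$. Thus $\max_u|\hat Q(u)-Q(u)|=o_p(1)$.

For large $C_3$, some grid point lies within $\sqrt K/n$ of $\alpha$. At that point, the null items alone give $Q\ge1-\delta-o(1)$. Hence $Q(\hat u)\ge1-\delta-o_p(1)$. For $u\ne\alpha$, Assumption 3 with $a=(\Gamma_J^*)^{-1}(\alpha-u)$ gives
$$
Q(u)\le1-\delta-\eta+\frac{C}{\tau^2n_1\|u-\alpha\|_2^2}.
$$
It follows that $\sqrt{n_1}\|\hat u-\alpha\|_2\le C/\tau$ with high probability.

**Step 4: conclusion.** By (E.3), (E.4) and Step 3,
$$
\sqrt{n_1}\,(\tilde\beta_{j_0k}-\beta_{j_0k}^*)=N_{j_0}+O_p(\pi+1/\tau).
$$
The Berry–Esseen theorem, applied conditionally on $\mathcal F$, gives $N_{j_0}/\sigma_{j_0}\xrightarrow{d}N(0,1)$. Finally, $\hat\sigma_{j_0}/\sigma_{j_0}\to1$ in probability and $n_1/n\to1$. ∎

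### F. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Let $X_{i1},\dots,X_{ip}$ and the coordinates of $U_i^0\in\mathbb R^K$ be independent random signs.

(i) Take $U_i=U_i^0$ and $\beta_j^*=0$ for $j\ge2$. The sparse Varshamov–Gilbert bound supplies $\exp\{cs\log(p/s)\}$ vectors in $\{0,1\}^p$, each with $s$ ones, at pairwise Hamming distance at least $s/2$. Multiply them by $c'\sqrt{\log(p/s)/n}$ to obtain candidates for the effects of item 1. For $c'\le1$, their $\ell_1$ norms are at most one, so Assumption 1 holds. The pairwise divergences of the laws of $(X,U,y)$ are at most $Cc'^2s\log(p/s)$. Fano's inequality gives the claim when $c'$ is small.

(ii) Split the support of $\Gamma^*v$ into disjoint sets $\mathcal S_1,\mathcal S_2$ of size at most $\delta q$. Define the two models by
$$
U_i=U_i^0,\qquad \beta_{jk}^*=\gamma_j^{*\top}v\,1\{j\in\mathcal S_1\},
$$
and
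$$
U_i=U_i^0+vX_{ik},\qquad \beta_{jk}^*=-\gamma_j^{*\top}v\,1\{j\in\mathcal S_2\},
$$
with all other coefficients zero. Both satisfy Assumption 1, and they have the same $(X,W^*)$. ∎

*Proof of Corollary 1.* If $\delta>\delta^*$, choose $v$ with $\Pi(\gamma^\top v\ne0)<2\delta$ and apply the strong law of large numbers.

Now let $\delta<\delta^*$. Suppose that for every integer $m$ there is a unit vector $v_m$ with $\Pi(|\gamma^\top v_m|>1/m)<2\delta+2/m$. By Fatou's lemma, a limit point $v$ satisfies $\Pi(\gamma^\top v\ne0)\le2\delta$, which is a contradiction. Hence some $\eta>0$ satisfies $\inf_v\Pi(|\gamma^\top v|>\eta)\ge2\delta+2\eta$. The Glivenko–Cantelli theorem for half-spaces then gives (10). ∎

## References

Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *Advances in Neural Information Processing Systems*, 25.

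Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5:111–150.

Bing, X., Cheng, W., Feng, H., and Ning, Y. (2024). Inference in high-dimensional multivariate response regression with hidden variables. *Journal of the American Statistical Association*, 119:2066–2077.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646.

Chen, Y., Li, C., Ouyang, J., and Xu, G. (2023). DIF statistical inference without knowing anchoring items. *Psychometrika*, 88:1097–1122.

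Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference*, 3:189–223.

Du, J.-H., Wasserman, L., and Roeder, K. (2025). Simultaneous inference for generalized linear models with unmeasured confounders. *Journal of the American Statistical Association*, 120:1945–1959.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, 70:461–493.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

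Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133:1273–1282.

Lee, I. and Ning, Y. (2025). G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics*, 45:158–195.

Ouyang, J., Cui, C., Chen, Y., Tan, K. M., and Xu, G. (2026a). Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305.

Ouyang, J., Cui, C., Tan, K. M., and Xu, G. (2026b). Statistical inference for covariate-adjusted and interpretable generalized latent factor model with application to testing fairness. *The Annals of Applied Statistics*, 20:764–788.

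Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42:1166–1202.

Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *The Annals of Statistics*, 45:1863–1894.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83:1–13.
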